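# Consistency of the CATCH Threshold Rule: A Short Proof Using Square Roots of Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CATCH algorithm of Tang, Chen, Tsui and Doksum selects predictors of a categorical response by thresholding averages of local root chi-square statistics. We give a short, self-contained proof of its consistency theorem, after a necessary correction to the scale of the threshold. We retain the framework of that theorem: tables of bounded size, multinomial counts at fixed least favorable points, and zero efficacy at those points for irrelevant variables. The original proof appeals to Cramér-type large deviation expansions and assumes that they hold uniformly over the variables. When the nonzero local class probabilities are bounded below, we replace these expansions by one finite sample inequality. It follows from a binomial tail bound and an algebraic identity, and it controls false positives and false negatives alike. With $O(\exp(n^b))$ variables, and with a threshold and a signal margin of order $n^r$ on the root chi-square scale, the rule is consistent for $0<b<2r$. The original restriction $r<1/6$ is not needed.

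*Keywords:* Variable selection, Importance score, Pearson residual, Square root transformation

## 1. Introduction

We consider the selection of the variables that are relevant to a categorical response when the number of candidates may grow exponentially with a power of the sample size. A selection rule is consistent if, with probability tending to one, it keeps exactly the relevant variables. For a rule that thresholds one score per variable, consistency calls for tail bounds that are uniform over all the scores.

Rules of this kind include the sure independence screening of Fan and Lv [4] and its versions for categorical data. Huang et al. [6] prove screening consistency for marginal Pearson chi-square statistics. Reese et al. [8] and Zhang [10] treat trend statistics and categorical distance correlations, with signals bounded away from zero. The CATCH algorithm of Tang et al. [9], which is related to the EARTH algorithm for regression (Doksum et al. [3]), uses local tables computed inside tubes that restrict the other predictors. Its main theoretical result is the consistency theorem [9, Theorem 7.1]. The proof given there treats the two types of error by separate large deviation arguments, whose uniformity over the variables is assumed.

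We prove this theorem from one observation. A Pearson residual is a Lipschitz function of the *square roots* of four binomial counts, with a constant that depends only on the class proportion. The square root of a binomial count has Gaussian-type tails whatever its mean. Hence each residual is concentrated around its population value, whether or not the variable is relevant, and a union bound finishes the proof. No normal approximation or Taylor expansion is used.

The plan of the proof, concentration of counts followed by a union bound, is standard in the screening literature, where [6] is the closest work. The square root transformation of counts is classical (see Freeman and Tukey [5]), and the binomial inequality we use goes back to Okamoto [7]. Finite sample bounds for Pearson statistics are also known. Boucheron and Gassiat [2] record one for goodness of fit that follows from Talagrand's inequality, and Abraham [1] bounds null tails cell by cell with Bernstein's inequality. If all expected row and column totals are of order $n$, a bound of our form also follows from Hoeffding's inequality and smoothness. Our contribution is the square root calculation, which needs no condition on the row probabilities or on the size of the tube. This matters because the theorem in [9] allows tubes that hold a vanishing fraction of the sample.

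In section 2 we define the scores and correct the scale of the threshold. In section 3 we give the inequality for a single residual, and in section 4 we deduce consistency. The square root calculation is in the appendix.

## 2. Importance Scores for Classification

Let $(X^{(i)},Y^{(i)})$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)$, where $X=(X_1,\dots,X_d)$ and $Y\in\{1,\dots,C\}$. The dimension and the distribution may depend on $n$. Throughout, $0/0\equiv 0$.

### 2.1. Local Contingency Tables: Pearson Residuals

The tube for $X_j$ at a point $x$ is the set of points that are close to $x$ in the coordinates other than the $j$th. The observations in the tube are cross-classified, with the classes of $Y$ as columns. For categorical $X_j$ there is one table, whose rows are the categories of $X_j$. For numerical $X_j$ there is one table for each section size $h$ in a finite grid, with rows $x_j-h\le X_j<x_j$ and $x_j<X_j\le x_j+h$.

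As in [9, Sections 6 and 7], a table at a fixed point is taken to be multinomial. That is, a nonrandom number of i.i.d. observations is sorted into nonrandom cells $(k,c)$, and observations that fall in no cell are discarded. The cell count $n_{kc}$, row total $n_{k\cdot}$, column total $n_{\cdot c}$ and table total $n_{\cdot\cdot}$ are then binomial. Denote their means by $\mu_{kc},\mu_{k\cdot},\mu_{\cdot c},\mu_{\cdot\cdot}$, and let $q_c=\mu_{\cdot c}/\mu_{\cdot\cdot}$ be the local probability of class $c$.

**Definition 1.** The *Pearson residual* of cell $(k,c)$ and its population value are

$$T_{kc}=\frac{n_{kc}-n_{k\cdot}n_{\cdot c}/n_{\cdot\cdot}}{\sqrt{n_{k\cdot}n_{\cdot c}/n_{\cdot\cdot}}},\qquad \theta_{kc}=\frac{\mu_{kc}-\mu_{k\cdot}\mu_{\cdot c}/\mu_{\cdot\cdot}}{\sqrt{\mu_{k\cdot}\mu_{\cdot c}/\mu_{\cdot\cdot}}}. \tag{2.1}$$

The chi-square statistic of the table is $\|T\|^2$, where $\|\cdot\|$ is the Euclidean norm over the cells. The number $\theta_{kc}$ is the centering constant of [9, (7.12)], with the sample size there read as the expected table total (compare [9, (6.2) and Remark 6.2]).

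### 2.2. The Scores and the Selection Rule

**Definition 2.** The *local efficacy* of $X_j$ at $x$, its estimate, and the *importance score* of $X_j$ are

$$\zeta_j(x)=n^{-1/2}\max\|\theta\|,\qquad \hat\zeta_j(x)=n^{-1/2}\max\|T\|,\qquad s_j=\frac1M\sum_{l=1}^M\hat\zeta_j(x_l^*). \tag{2.2}$$

The maxima are over the tables for $X_j$ at $x$, and the tube centers $x_1^*,\dots,x_M^*$ are resampled from the data.

For a threshold $t_n$, the selection rule is

$$\text{keep } X_j \text{ if } \sqrt n\,s_j\ge t_n. \tag{2.3}$$

**Remark 2.1.** *(The scale of the threshold.)* The rule is printed in [9, (7.2)] without the factor $\sqrt n$. However, every nonempty table satisfies

$$\|T\|^2=n_{\cdot\cdot}\Big(\sum_{k,c}\frac{n_{kc}^2}{n_{k\cdot}n_{\cdot c}}-1\Big)\le n(C-1),$$

so $s_j\le\sqrt{C-1}$. With $t_n\to\infty$, the printed rule eventually keeps no variable and cannot be consistent. The normal tails and centering constants in [9, (7.9), (7.12), (7.13)] refer to the root chi-square scale, which is the scale of (2.3).

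## 3. Properties of Pearson Residuals

We start with a form of Okamoto's inequality [7] and include its proof.

**Lemma 3.1.** *If $N$ is binomial with mean $\mu$, then for every $u>0$,*

$$P\big(|\sqrt N-\sqrt\mu|>u\big)\le 2e^{-u^2}.$$

*Proof.* We may assume $\mu>0$. For $z>0$ we have $Ez^N\le e^{\mu(z-1)}$. Markov's inequality with $z=v/\mu$ bounds $P(N\ge v)$ for $v>\mu$, and $P(N\le v)$ for $0<v<\mu$, by

$$\exp\big\{v-\mu+2v\log\sqrt{\mu/v}\big\}\le\exp\big\{-(\sqrt v-\sqrt\mu)^2\big\},$$

where we used $\log y\le y-1$. Take $\sqrt v=\sqrt\mu\pm u$, noting that the lower deviation is impossible when $u\ge\sqrt\mu$. □

The residuals inherit this bound.

**Theorem 3.1.** *In any multinomial table, if $q_c>0$, then for every row $k$ and every $u>0$,*

$$P\big(|T_{kc}-\theta_{kc}|>8u/\sqrt{q_c}\big)\le 8e^{-u^2}. \tag{3.1}$$

*If $q_c=0$, then $T_{kc}=\theta_{kc}=0$ almost surely.*

The proof is in the appendix.

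**Remark 3.1.** For a fixed distribution and fixed cells, $q_c$ and $n^{-1/2}\theta$ do not depend on the sample size $n$. Then (3.1) with $u=n^{1/4}$ and the Borel–Cantelli lemma show that $n^{-1/2}\|T\|$ converges almost surely to the constant $n^{-1/2}\|\theta\|$. Thus $\zeta_j(x)$ in (2.2) agrees with the efficacy of [9], which is defined there as a limit in probability.

## 4. Consistency of CATCH

Let $X_1,\dots,X_{d_1}$ be the relevant variables, and let the other $d_0=d-d_1$ variables be irrelevant. Fix positive constants $c_1,c_2,r$ and set $t_n=c_1n^r$.

Following [9], we compare each score with the estimated efficacy at a nonrandom least favorable point $x^{[j]}$. Write

$$S_j=\sqrt n\,\hat\zeta_j(x^{[j]}),\qquad \Theta_j=\sqrt n\,\zeta_j(x^{[j]}),$$

and call the tables for $X_j$ at $x^{[j]}$ *reference tables*. We assume the following for all large $n$, uniformly in $j$.

**(C1)** Each variable has at most $g$ reference tables, each with at most $R$ rows and $C$ columns, where $g$, $R$ and $C$ are fixed.

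**(C2)** For $j>d_1$, we have $\Theta_j=0$ and $P(\sqrt n\,s_j>t_n/2)\le P(S_j>t_n/2)$.

**(C3)** For $j\le d_1$, we have $\Theta_j-t_n\ge c_2n^r$ and $P(\sqrt n\,s_j\le t_n)\le P(S_j\le t_n)$.

**(C4)** At least one of the following holds.

(a) There is a constant $\kappa>0$ such that every nonzero $q_c$ in every reference table is at least $\kappa$.

(b) For each fixed $\epsilon>0$ and all large $n$, every cell of every reference table satisfies $P(|T_{kc}-\theta_{kc}|>\epsilon n^r)\le\exp(-\epsilon^2n^{2r}/2)$. In this case set $\kappa=1$.

Remark 4.1 matches these conditions with those of [9]. Case (a) involves no assumption on tails. Case (b) is the tail bound that [9] assumes, and we list it so that every situation allowed there is covered.

Put $\gamma=\frac12\min(c_1,c_2)$. By the triangle inequality,

$$|S_j-\Theta_j|\le\max\|T-\theta\|\le\sqrt{RC}\,\max|T_{kc}-\theta_{kc}|,$$

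where the last maximum is over the at most $gRC$ cells of the reference tables for $X_j$. In case (a), apply Theorem 3.1 to each cell with $u=\gamma n^r\sqrt{\kappa}/(8\sqrt{RC})$. In case (b), take $\epsilon=\gamma/\sqrt{RC}$. Either way, for every $j$,

$$P\big(|S_j-\Theta_j|>\gamma n^r\big)\le\alpha_n\equiv 8gRC\exp\Big\{-\frac{\kappa\gamma^2n^{2r}}{64RC}\Big\}. \tag{4.1}$$

### 4.1. Type I consistency

Let $j>d_1$. Since $\Theta_j=0$ and $t_n/2\ge\gamma n^r$, (C2) and (4.1) give

$$P(X_j\text{ is kept})\le P(S_j>t_n/2)\le\alpha_n. \tag{4.2}$$

### 4.2. Type II consistency

Let $j\le d_1$. Since $\Theta_j-t_n>\gamma n^r$, (C3) and (4.1) give

$$P(X_j\text{ is deleted})\le P(S_j\le t_n)\le\alpha_n. \tag{4.3}$$

### 4.3. Type I and II consistency

Summing (4.2) and (4.3) over $j$ bounds the probability of any error by $(d_0+d_1)\alpha_n$. This proves the following theorem.

**Theorem 4.1.** *Let $t_n=c_1n^r$ and assume (C1)–(C4). Suppose that*

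$$d_0\le c_0\exp(n^b),\qquad d_1\le c_3\exp(n^b),\qquad 0<b<2r,$$

*for positive constants $c_0$ and $c_3$. Then the CATCH rule (2.3) is consistent. More precisely, for large $n$ the probability that it does not keep exactly the relevant variables is at most*

$$8gRC\,(c_0+c_3)\exp\Big\{n^b-\frac{\kappa\min(c_1,c_2)^2}{256\,RC}\,n^{2r}\Big\}\longrightarrow0.$$

**Remark 4.1.** *(Comparison with the original statement.)* On the scale (2.3), Theorem 4.1 contains [9, Theorem 7.1], which has the same arbitrary constants $c_0,\dots,c_3$ and the smaller range $0<b/2<r<1/6$. Each of our conditions is among its hypotheses.

- (C1) is the assumption in [9, Section 7] of a finite grid and fixed table dimensions.
- In (C2), the equality $\Theta_j=0$ is the null hypothesis under which [9, Section 7.1] works. The inequality is [9, (7.8)], which is assumed there for every sequence of thresholds tending to infinity. We need it only for $t_n/2$.
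- In (C3), the first inequality is the signal condition of [9, Theorem 7.1] and the second is [9, (7.11)]. The signal condition there names neither a section size nor a norm. Our $\Theta_j$ is at least the Euclidean norm of $\theta$, and hence at least each $|\theta_{kc}|$, at every section size in the grid.
- (C4)(b) is the upper bound contained in [9, (7.9) and (7.13)]. These expansions are asserted there for deviations of order $o(n^{1/6})$ and are assumed to be uniform in $j$. The alternative (C4)(a) is weaker than the lower bound on products of row and column probabilities in [9, Lemma 6.1], taken uniformly in $j$.

**Remark 4.2.** *(Scope.)* Like the original theorem, Theorem 4.1 concerns a deterministic threshold and multinomial reference tables. Random tube centers and adaptive tube shapes enter only through the comparisons in (C2) and (C3). These comparisons are hypotheses here, as they are in [9], and we do not claim to verify them for the iterative algorithm.

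**Remark 4.3.** *(Rare classes.)* The same proof allows $\kappa$ in (C4)(a) to tend to zero, provided $\kappa n^{2r-b}\to\infty$. However, (C4) cannot simply be omitted. Let $Y$ be binary with $P(Y=1)=n^{-1/2}$. Take $d=d_0=\lfloor\exp(n^b)\rfloor$ binary predictors with $P(X_j=1)=1/n$, independent of each other and of $Y$. Let every tube be the whole space, so that $\sqrt n\,s_j=S_j$ and (C1)–(C3) hold.

With probability tending to one, the number $K$ of observations in class 1 lies in $[1,2\sqrt n]$. Given such responses, each predictor independently has probability at least $1/(en)$ of being 1 at the first observation of class 1 and nowhere else. Since $d_0/n\to\infty$, some predictor does this with probability tending to one. Its chi-square statistic is

$$\frac{n(n-K)}{(n-1)K}\ge\frac{\sqrt n}{2}-1,$$

so for $r<1/4$ and large $n$ it is falsely selected.

## Appendix

**Proof of Theorem 3.1**

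If $\mu_{k\cdot}=0$ or $\mu_{\cdot c}=0$, then $T_{kc}=\theta_{kc}=0$ almost surely. Assume that both are positive.

Let $a,\rho,\sigma,\nu$ be the square roots of $\mu_{kc},\mu_{k\cdot},\mu_{\cdot c},\mu_{\cdot\cdot}$, and put $w=a^2/\rho$. Let hats denote the same quantities computed from the observed counts. With or without hats,

$$w\le a\le\min(\rho,\sigma),\qquad \max(\rho,\sigma)\le\nu .$$

Moreover $\nu/\sigma=1/\sqrt{q_c}$, and (2.1) becomes

$$\theta_{kc}=\frac{w\nu}{\sigma}-\frac{\sigma\rho}{\nu},\qquad T_{kc}=\frac{\hat w\hat\nu}{\hat\sigma}-\frac{\hat\sigma\hat\rho}{\hat\nu}. \tag{A.1}$$

The second formula also holds when the observed row or column is empty, since both sides are then zero.

By Lemma 3.1, with probability at least $1-8e^{-u^2}$, each of $\hat a,\hat\rho,\hat\sigma,\hat\nu$ is within $u$ of its counterpart without a hat. We work on this event.

For $y\ge0$, $z>0$ and $0\le\hat x\le\hat z$, including the case $\hat z=0$, we have the identity

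$$\frac{\hat x\hat y}{\hat z}-\frac{xy}{z}=\frac{\hat x}{\hat z}(\hat y-y)+\frac yz\Big\{(\hat x-x)-\frac{\hat x}{\hat z}(\hat z-z)\Big\}.$$

Hence the left side has absolute value at most $|\hat y-y|+(y/z)\big(|\hat x-x|+|\hat z-z|\big)$. Taking $(x,y,z)$ equal to $(\sigma,\rho,\nu)$, $(a,a,\rho)$ and $(w,\nu,\sigma)$ in turn gives

$$\Big|\frac{\hat\sigma\hat\rho}{\hat\nu}-\frac{\sigma\rho}{\nu}\Big|\le3u,\qquad |\hat w-w|\le3u,\qquad \Big|\frac{\hat w\hat\nu}{\hat\sigma}-\frac{w\nu}{\sigma}\Big|\le u+\frac{3u+u}{\sqrt{q_c}}.$$

By (A.1), $|T_{kc}-\theta_{kc}|\le4u+4u/\sqrt{q_c}\le8u/\sqrt{q_c}$. □

## References

[1] Abraham, L., 2026. Fast exact p-values for tests on counts. arXiv:2612.32871.

[2] Boucheron, S., Gassiat, E., 2008. A Bernstein–von Mises theorem for discrete probability distributions. arXiv:0807.2096.

[3] Doksum, K., Tang, S., Tsui, K.-W., 2008. Nonparametric variable selection: The EARTH algorithm. Journal of the American Statistical Association 103, 1609–1620.

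[4] Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society, Series B 70, 849–911.

[5] Freeman, M. F., Tukey, J. W., 1950. Transformations related to the angular and the square root. Annals of Mathematical Statistics 21, 607–611.

[6] Huang, D., Li, R., Wang, H., 2014. Feature screening for ultrahigh dimensional categorical data with applications. Journal of Business and Economic Statistics 32, 237–244.

[7] Okamoto, M., 1959. Some inequalities relating to the partial sum of binomial probabilities. Annals of the Institute of Statistical Mathematics 10, 29–35.

[8] Reese, R., Dai, X., Fu, G., 2018. Strong sure screening of ultra-high dimensional categorical data. arXiv:1801.03539.

[9] Tang, S., Chen, L., Tsui, K.-W., Doksum, K., 2014. Nonparametric variable selection and classification: The CATCH algorithm. Computational Statistics and Data Analysis 72, 158–175. Statement and equation numbers refer to the manuscript version.

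[10] Zhang, Q., 2026. Categorical distance correlation under general encodings and its application to high-dimensional feature screening. arXiv:2601.13454.
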